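# Competitive Algorithms for the Maximum Age-of-Information over a Layered Wireless Backhaul

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to keep a common status update fresh at $N$ mobile users whose base stations are fed through a layered wireless backhaul. An update needs $H$ hops to reach a user, and links do not interfere. All link states and user movements are chosen by an adversary that knows the scheduling policy but not its random choices. For $H=1$, Bhattacharjee and Sinha showed that a deterministic policy is $2N$-competitive for the maximum Age-of-Information, whatever the number of base stations.

We show that a single wireless backhaul hop changes this picture. For fully connected tiers of $M$ nodes, with $2\le M\le N$, no deterministic policy is competitive once $H\ge2$. The optimal randomized competitive ratio is
$$\Theta\big(N+H\,M^{2-2/H}N^{1/H}\big)$$
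for all $H\geq 1$, with absolute constants. For an arbitrary layered backhaul of fixed depth, we determine the optimal randomized ratio up to a factor polylogarithmic in the network size. The upper bounds are attained by a distributed policy whose backhaul transmissions use no feedback. The lower bounds hold even for centralized policies that see every acknowledgement.

## 1. Introduction

The *Age-of-Information* (AoI) measures how stale the information held by a user is. Since mmWave channels and user movements are hard to predict, Bhattacharjee and Sinha [1] asked whether the maximum AoI can be controlled without a statistical model of either. They proved that the greedy Cellular Max-Age policy is $2N$-competitive for $N$ users and any number of Base Stations (BS), and that every online policy has competitive ratio $\Omega(N/\ln N)$.

Their model gives every BS a fresh packet in every slot, for instance over optical fiber. In dense mmWave deployments, however, many BSs are fed over wireless links that can also be blocked. An update must then be placed at a BS before anyone knows whether the users will go there. This paper asks the following question: *how well can an online policy control the maximum AoI when the whole path from the source to the users is unpredictable, and how does the answer depend on the network?*

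The adversarial AoI framework was introduced in [2], developed in [1, 3], and studied with channel state information in [4]. These papers treat a single wireless hop. Multi-hop freshness has been studied under stochastic link models [5, 6], and recently for integrated access and backhaul networks [7]. The age of gossip in a fixed network has been analyzed through first passage percolation [8]. Our backhaul policy is a weighted form of the classical push protocol, which [9] analyzes on randomly evolving graphs. The paper [10] studies information spreading against an oblivious adversary in networks that stay connected. Our adversary may disconnect the network for arbitrarily long periods. To our knowledge, the competitive ratio in this setting has not been determined before.

**Contributions:** Table 1 summarizes our bounds. For fully connected tiers with $2\le M\le N$, they match up to an absolute constant. One backhaul hop gives the ratio $\Theta(N+M\sqrt N)$, and $M=N$ gives $\Theta(HN^{2-1/H})$. The case $H=1$ removes the logarithmic gap in [1]. For every layered backhaul of fixed depth, a flow parameter $\Psi$, computable by linear programming, determines the ratio up to polylogarithmic factors. Thus coordination and learning in the backhaul can improve the worst-case ratio by at most such a factor.

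**Table 1.** Competitive ratios for the maximum AoI. Here $n$ is the total number of nodes.

| Backhaul | Upper bound | Lower bound | Gap |
|---|---|---|---|
| Wired, $H=1$ [1] | $O(N)$ | $\Omega(N/\ln N)$ | $O(\ln N)$ |
| Fully connected tiers, $2\le M\le N$ (this paper, randomized) | $O(N+HM^{2-2/H}N^{1/H})$ | $\Omega(N+HM^{2-2/H}N^{1/H})$ | $O(1)$ |
| Any layered backhaul, fixed $H$ (this paper, randomized) | $O(\Psi(\ln n)^{4H^2})$ | $\Omega(\Psi)$ | polylog $n$ |

On the technical side, we adapt the super-interval accounting of [1, 2] and add three ingredients. The first is a percolation bound for time-respecting paths, proved by splicing the paths available to the offline policy and applying Janson's inequality. The second is a duality argument that yields the forwarding probabilities. The third, used in the converse, reroutes a flow so that packets spread very little between the hops at which the policy must guess.

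All results assume non-interfering links and a packet that carries the update for all users. We do not treat separate per-user packets in the backhaul.

## 2. System Model

The fixed nodes form tiers $V_0,\dots,V_{H-1}$. The nodes of $V_0$ are wired *donors*, and those of $V_{H-1}$ are BSs with disjoint cells. For $1\le j<H$, *hop $j$* is a given set of directed links from $V_{j-1}$ to $V_j$. A *route* is a path $(v_0,\dots,v_{H-1})$ with $v_j\in V_j$, and we assume that one exists. The *$M$-mesh* has $M$ nodes in each tier and all links between consecutive tiers.

There are $N\ge2$ users, and $n$ nodes in total, including the users. Time is slotted. In each slot, every user is in one cell, which may change arbitrarily between slots. Hop $H$ consists of the links from each BS to the users currently in its cell.

At the start of every slot, all donors receive a fresh update. Each fixed node may then send its freshest packet over at most one outgoing link. The packet arrives at the end of the slot if the link is Good, and is lost if the link is Bad. A node may receive on several links while it transmits. An online policy knows the topology, the current user locations and the outcomes of all past transmissions. It does not otherwise observe the link states. For $H=1$, this is the model of [1].

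**Cost metric:** Let $g_i(t)$ be the generation slot of the freshest packet held by user $i$ at the end of slot $t$. Initially all nodes hold a packet from slot $0$. The age of user $i$ is $h_i(t)=t-g_i(t)+1$. We put $C(t)=\max_i h_i(t)$ and $\mathsf{Cost}=\sum_{t=1}^T C(t)$.

**Performance index:** An input $\sigma$ is a finite sequence of link states and user locations. It is fixed independently of the policy's random choices. With $\mathsf{OPT}$ the optimal offline policy, the competitive ratio of a policy $\mathcal A$ is
$$\eta^{\mathcal A}=\sup_\sigma\frac{\mathbb E[\mathsf{Cost}\text{ of }\mathcal A\text{ on }\sigma]}{\mathsf{Cost}\text{ of }\mathsf{OPT}\text{ on }\sigma}.$$

**Network parameters:** For the $M$-mesh, we write
$$y=(M^2/N)^{1/H},\qquad R=N+HM^2/y=N+HM^{2-2/H}N^{1/H}.$$

For a general backhaul, let $2^m$ be the least power of two exceeding $n$. A *profile* is a vector $(b_j,d_j)_{1\le j<H}$ with entries in $\{1,2,4,\dots,2^m\}$. There are $K=(m+1)^{2(H-1)}$ profiles. A profile is *feasible* if some probability distribution $\mu$ on routes satisfies
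$$\mu(v)\le\frac1{b_j}\ \ (v\in V_j),\qquad \mu(u,v)\le\frac{\mu(u)}{d_j}\ \ ((u,v)\text{ in hop }j) \tag{1}$$
for all $1\le j<H$. Here $\mu(v)$ and $\mu(u,v)$ are the probabilities that the route uses the node and the link. The all-ones profile is feasible.

Set $d_H=N$. The *gaps* of a nonempty set of hops $I=\{l_1<\dots<l_k\}\subseteq\{1,\dots,H\}$ are the sets of tier indices $\gamma_i=\{l_i,\dots,l_{i+1}-1\}$, for $i<k$. With $b_\gamma=\min_{j\in\gamma}b_j$, define
$$F(\theta)=\max_{I\neq\emptyset}\ \prod_{l\in I}d_l\prod_{\gamma\text{ gap of }I}\min\Big(1,\frac{b_\gamma}{\theta}\Big). \tag{2}$$
The function $F$ is continuous, non-increasing and at least $N$. Hence $F(\theta)=\theta$ has a unique positive solution $\psi(b,d)$. We let $\Psi$ be the maximum of $\psi(b,d)$ over the feasible profiles. For fixed $H$, it is computed by solving $K$ linear programs of polynomial size.

Informally, the adversary hides the Good link among $d_l$ choices at each hop $l\in I$. A packet waiting in a gap $\gamma$ is met by about $\theta/b_\gamma$ out of $\theta$ random routes, and each meeting gives it another chance to advance.

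For example, take a complete $D$-ary tree rooted at one donor, where $D$ is a power of two, $H\ge2$, and there are $M=D^{H-1}\le N$ leaves. The largest feasible profile is $b_j=D^j$, $d_j=D$. For $\theta\ge N$ we get $F(\theta)=N\max(1,DM/\theta)$, so $\Psi=\max(N,\sqrt{NMD})$.

## 3. Achievability

We use the following distributed policy, called **Ranked Push** (RP). All its random choices are made afresh in each slot.

- A node in $V_0\cup\dots\cup V_{H-2}$ draws an outgoing link from a fixed distribution, possibly idling. In the mesh, the distribution is uniform. For other backhauls, it is constructed below.
- A BS sorts the users in its cell by decreasing age. It serves the $r$-th user with probability $1/(2\sqrt{rN})$, and idles with the remaining probability.

The second rule is valid because $\sum_{r\le N}r^{-1/2}\le2\sqrt N$.

**Theorem 1.**
*(a) In the $M$-mesh with $2\le M\le N$ and $H\ge1$, we have $\eta^{\mathsf{RP}}\le1540R$.*

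*(b) For every layered backhaul, there are link distributions such that $\eta^{\mathsf{RP}}\le C_H\Psi(\ln n)^{4H^2}$, where $C_H$ depends only on $H$. For fixed $H$, they are computable in polynomial time.*

The proof uses two lemmas. A *journey* to user $z$ is a path $v_0,\dots,v_{H-1},v_H=z$ together with slots $t_1<\dots<t_H$, such that the link $(v_{j-1},v_j)$ is present and Good in slot $t_j$. An interval of slots is *complete* if it contains a journey to every user. These notions depend only on the input.

Relative to a slot $s$, a node is *informed* if it holds a packet generated after $s$. Donors count as informed. Uninformed users are older than informed ones, so RP has the following property:

> **(P)** While at most $k$ users are uninformed, each of them is scheduled by its BS in each slot with conditional probability at least $1/(2\sqrt{kN})$.

A policy *refreshes within $L$* if the following holds for every input and every history up to a slot $s$. If $L$ consecutive complete intervals follow $s$, then all users are informed at their end with probability at least $1/2$.

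**Lemma 1.** *A policy that refreshes within $L$ has competitive ratio at most $4L+4$.*

**Proof:** Partition the horizon into *super-intervals* $(\tau_{k-1},\tau_k]$, closing each one as soon as it is complete. Only the last may be incomplete. Let $\Delta_k$ be their lengths, with $\Delta_k=0$ for $k\le0$.

For $\tau_{k-1}<t<\tau_k$, some user has no journey in $(\tau_{k-1},t]$. Its age is at least $t-\tau_{k-1}+1$ under any policy. Also $C(\tau_k)\ge1$. Hence $\mathsf{OPT}$ pays at least $\frac12\sum_k\Delta_k^2$.

For the online policy, $C(t)$ is the number of slots $s\in\{0,\dots,t\}$ with $s\ge\min_i g_i(t)$. Let $t$ lie in super-interval $k$. A slot of super-interval $k-r-1$ is counted only if the $r$ complete super-intervals in between fail to inform all users. This has probability at most $2^{-\lfloor r/L\rfloor}$. Therefore
$$\mathbb E\,C(t)\le1+\Delta_k+\sum_{r\ge0}2^{-\lfloor r/L\rfloor}\Delta_{k-r-1}.$$
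We sum over $t$ and use $\sum_k\Delta_k\Delta_{k-r-1}\le\sum_k\Delta_k^2$. The expected cost is at most $(2+2L)\sum_k\Delta_k^2$. ∎

The policy is unlikely to follow any one journey from end to end. The next lemma shows that it can instead combine pieces of different journeys, in whatever order the adversary presents them.

**Lemma 2.** *Fix $\ell$ journeys to a user $z$, lying in successive disjoint intervals after slot $s$. Suppose they visit at most $n_j$ distinct nodes of $V_j$, for $1\le j<H$. Suppose also that, while $z$ is uninformed, the policy attempts hop $j$ of each journey in its slot with conditional probability at least $p_j\in(0,1]$ given the past. Then, given any history before the first journey, $z$ is uninformed after the last one with probability at most $\exp(-\ell/(4S))$, where*
$$S=\sum_{I\ne\emptyset}\ \prod_{l\in I}\frac1{p_l}\prod_{\gamma\text{ gap of }I}\min\Big(1,\frac{2H\min_{j\in\gamma}n_j}{\ell}\Big).$$

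**Proof:** The $\ell H$ transmissions occupy distinct slots. By thinning them in time order, we can mark them *open* independently, with probability $p_j$ at hop $j$, so that every open transmission is attempted while $z$ is uninformed. Once $z$ is informed, the marks come from fresh coins. If some journey consists only of open transmissions, then $z$ ends up informed.

**Many spliced journeys.** Number the given journeys in time order, and let $D_j=\lceil\ell/(2Hn_j)\rceil$. Let $\phi_{j,r}(a)$ be the $r$-th journey after $a$ that visits the same node of $V_j$ as $a$, with $\phi_{j,0}(a)=a$. The partial map $\phi_{j,r}$ is injective, and it is undefined for at most $rn_j$ journeys.

A *splice* is a sequence $(a_1,\dots,a_H)$ with $a_{j+1}=\phi_{j,r_j}(a_j)$ for some $0\le r_j<D_j$. Taking hop $j$ from journey $a_j$ gives a journey to $z$. For fixed $(r_j)$, injectivity shows that at most $\sum_j n_j(D_j-1)\le\ell/2$ values of $a_1$ fail to give a splice. So the number $Q$ of splices satisfies
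$$Q\ge\frac\ell2\prod_{j<H}D_j. \tag{3}$$

**Few overlaps.** In a splice, either of $a_j,a_{j+1}$ leaves at most $D_j$ choices for the other. Suppose the entries at the positions in $I\ne\emptyset$ are prescribed. Fill in the other entries outward from these positions. In each gap, work from both ends toward the index $j$ with the largest $D_j$, so that this factor is never needed. The number of splices with the prescribed entries is thus at most
$$\prod_{j<H}D_j\Big/\prod_{\gamma\text{ gap of }I}\max_{j\in\gamma}D_j. \tag{4}$$

**Janson's inequality** [11, Theorem 2.14] states the following. Let the elements of a finite set be open independently, and let $X$ count the entirely open members of a family of subsets. Let $\bar\Delta$ be the sum of $\mathbb P(A\cup B\text{ is open})$ over ordered pairs of intersecting members, including $A=B$. Then $\mathbb P(X=0)\le\exp(-(\mathbb EX)^2/(2\bar\Delta))$.

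We apply it to the splices. With $p=\prod_jp_j$, we have $\mathbb EX=Qp$. Two splices that agree exactly on $I$ are both open with probability $p^2/\prod_{l\in I}p_l$. By (4), $\bar\Delta\le Qp^2S\prod_jD_j$. By (3), $\bar\Delta/(\mathbb EX)^2\le2S/\ell$. ∎

**Proof of Theorem 1(a):** By Lemma 1, it suffices to show that RP refreshes within some $L\le384R$.

**Case 1: $y<64$.** Let $U$ and $k$ be the numbers of uninformed fixed nodes and uninformed users. The potential $\Phi=MU+4\sqrt{kN}$ never increases, and initially $\Phi\le HM^2+4N$. Consider a complete interval that starts with $k\ge1$, and fix a journey in it to each uninformed user.

Suppose one of these journeys visits a fixed node that is uninformed at the start of the interval. The first such node has an informed predecessor, so it becomes informed with probability at least $1/M$. The expected drop of $\Phi$ is then at least $1$.

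Otherwise, all these journeys pass through informed BSs. By (P), the number $k'$ of uninformed users at the end satisfies $\mathbb E(k-k')\ge\frac12\sqrt{k/N}$. Since $\sqrt k-\sqrt{k'}\ge(k-k')/(2\sqrt k)$, the expected drop is again at least $1$.

Hence $L\cdot\mathbb P(k\ge1\text{ after }L\text{ intervals})\le HM^2+4N$. We may take $L=2HM^2+8N\le128R$.

**Case 2: $y\ge64$.** Put $Y=yN/M$. From $y\le y^H=M^2/N$ and $M\le N$, we get
$$64\le Y\le N,\qquad y^{H-1}Y=M,\qquad N=y^H(N/M)^2\le Y^{2H}.$$

*Claim.* Let $1\le w\le Y/32$ and $\nu\ge1$. Suppose at most $N/w^2$ users are uninformed. Then after $\ell=\lceil128HM^2/(y\nu)\rceil$ further complete intervals, each user is uninformed with probability at most $\exp(-8Hw/\nu^H)$.

To prove this, apply Lemma 2 with $n_j=M$ and $p_j=1/M$ for $j<H$. By (P), we may take $p_H=w/(2N)$. With $\delta=\ell/(2HM)$,
$$S\le\sum_{I\ne\emptyset}\delta^{1-|I|}\prod_{l\in I}\frac1{p_l}\le\delta\prod_{l=1}^H\Big(1+\frac1{p_l\delta}\Big).$$
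For $l<H$, the factor is at most $1+y\nu/64\le y\nu/32$. For $l=H$, it is at most $1+Y\nu/(32w)\le2Y\nu/(32w)$. Thus $S\le2\delta M\nu^H/(32^Hw)$, and
$$\frac{\ell}{4S}\ge\frac{32^HHw}{4\nu^H}\ge\frac{8Hw}{\nu^H}.$$
This proves the claim.

We use the claim in stages $i=0,1,\dots,i^*$, with $w_i=4^{iH}$ and $\nu_i=2^i$. Here $i^*$ is the last index with $w_i\le Y/32$. Suppose stage $i$ starts with at most $N/w_i^2$ uninformed users. By Markov's inequality, it ends with more than $N/w_{i+1}^2$ of them with probability at most
$$16^H\exp(-8H2^{iH})\le\exp(-5\cdot2^i).$$
These probabilities sum to less than $0.01$.

If all stages succeed, we apply the claim once more, with $w=Y/32$ and $\nu=1$. Some user then remains uninformed with probability at most
$$Ne^{-HY/4}\le(Y^2e^{-Y/4})^H<0.01.$$
Since $i^*+2\le Y\le N$, the total number of intervals is at most $384HM^2/y+i^*+2\le384R$. ∎

**Proof of Theorem 1(b):** A *cut* for a profile $(b,d)$ is a set of nodes and links that meets every route and has the following form. For each $1\le j<H$, it has fewer than $b_j$ nodes of $V_j$, and fewer than $d_j$ of the links leaving each node of $V_{j-1}$. It contains no donor.

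**Every infeasible profile has a cut.** Apply Farkas' lemma to (1). There are weights $\alpha(v)\ge0$ and $\beta(u,v)\ge0$ such that every route satisfies
$$\sum_{j=1}^{H-1}\Big(\alpha(v_j)-\frac1{b_j}\sum_{v\in V_j}\alpha(v)\Big)+\sum_{j=1}^{H-1}\Big(\beta(v_{j-1},v_j)-\frac1{d_j}\sum_v\beta(v_{j-1},v)\Big)>0.$$
So on every route, some bracket is positive. The nodes and links whose brackets are positive form a cut.

Fix one cut for each infeasible profile. If $H\ge2$, the profile with all entries $2^m$ is infeasible. For it, we take all backhaul links and all fixed nodes other than the donors.

**The link distributions.** A node draws one of the $K$ profiles uniformly. If that profile is infeasible and its cut contains links leaving the node, the node uses one of these links uniformly at random. Otherwise it idles. For fixed $H$, all the cuts come from linear programs of polynomial size.

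**Analysis.** For $1\le j<H$ and $v\in V_j$, let $b^*(v)$ be the least $b_j$ among the infeasible profiles whose cuts contain $v$. For a link $e$ of hop $j$, let $d^*(e)$ be the least $d_j$ among those whose cuts contain $e$. These numbers are at least $2$. The link $e$ is used with probability at least $1/(Kd^*(e))$ in each slot. For each value $b$, at most $Kb$ nodes of $V_j$ have $b^*(v)=b$.

Define the *type* of a route with nodes $v_j$ and links $e_j$ as the profile
$$\big(b^*(v_j)/2,\ d^*(e_j)/2\big)_{1\le j<H}.$$
Every type is feasible. Otherwise, its cut would contain some $v_j$ or $e_j$, contradicting the minimality of $b^*(v_j)$ or $d^*(e_j)$.

Now take $K\ell$ complete intervals, with $\ell\ge\Psi$, and a journey to a user $z$ in each. Some $\ell$ of these journeys have routes of the same type $(b,d)$. Lemma 2 applies to them with $n_j=2Kb_j$ and $p_j=1/(2Kd_j)$, where (P) covers $j=H$. Write $\psi=\psi(b,d)\le\Psi\le\ell$. Comparing $S$ with (2) gives
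$$S\le2^H(2K)^H(4HK)^HF(\psi)\le(16HK^2)^H\Psi.$$
For $\ell=\lceil4(16HK^2)^H\Psi\ln(2N)\rceil$, each user stays uninformed with probability at most $1/(2N)$. So RP refreshes within $K\ell$. Since $K=O((\ln n)^{2(H-1)})$ for fixed $H$, and $2(H-1)(2H+1)+1\le4H^2$, Lemma 1 completes the proof. ∎

## 4. Converse

**Theorem 2.** *Let $\mathcal A$ be any online policy, possibly centralized and randomized.*

*(a) In the $M$-mesh with $2\le M\le N$ and $H\ge1$, we have $\eta^{\mathcal A}\ge R/2100$.*

*(b) For every layered backhaul, $\eta^{\mathcal A}\ge c_H\Psi$, where $c_H>0$ depends only on $H$.*

*(c) In the $M$-mesh with $M\ge2$ and $H\ge2$, every deterministic policy has an infinite competitive ratio.*

As in [1], we use Yao's principle. For (a) and (b), it suffices to compare the expected costs of deterministic policies and of $\mathsf{OPT}$ on a random input.

**The input distribution:** Let $x$ be a unit flow from the donors to the BSs, with value $x(u,v)$ on a link and $x(v)$ through a node. Fix a set of *disabled* links of total flow at most $1/2$. The other links of positive flow are *enabled*.

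The input consists of independent rounds of $\Lambda=H-1+N^2$ slots. In each round, draw a route $(v_0,\dots,v_{H-1})$ as a Markov chain, with initial law $x(\cdot)$ on $V_0$ and transition probabilities $x(u,v)/x(u)$. It visits each node $v$ with probability $x(v)$.

- In slot $j<H$ of the round, the link $(v_{j-1},v_j)$ is Good unless it is disabled. During these slots, all users wait in one fixed cell.
- In the last $N^2$ slots, all users are in the cell of $v_{H-1}$. Each user's link is Good in exactly one of these slots. The $N$ slots are distinct and otherwise uniformly random.

All other links are Bad.

**Lemma 3.** *Let $X>0$ and $L=\lfloor X\rfloor$. Suppose that for every deterministic policy and every window of $L$ consecutive rounds, all users are informed at its end, relative to its start, with probability at most $1/2$. Then $\eta^{\mathcal A}\ge X/8$.*

**Proof:** Each round avoids the disabled links with probability at least $1/2$, independently of the others. In such a round, an offline policy delivers a packet generated in that round to every user. Its expected maximum age is therefore at most $3\Lambda$ in every slot.

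For an online policy, consider any round from the $L$-th on, and apply the hypothesis to the window ending with it. Throughout that round, the expected maximum age is at least $(L-1)\Lambda/2$. Letting the horizon grow gives $\eta^{\mathcal A}\ge(L-1)/6$. Finally, $\eta^{\mathcal A}\ge1$, and $\max(1,(X-2)/6)\ge X/8$. ∎

**The last hop:** Given everything before the last $N^2$ slots of a round, the expected number of users served in these slots is at most $6$. This is a simple variant of the bound for card guessing with yes/no feedback [12].

To prove it, first let the users' Good slots be independent and uniform. If an unserved user has been tried in $r$ slots, its Good slot is uniform over the other $N^2-r$. So an attempt with $r<N^2/2$ succeeds with probability at most $2/N^2$, and such attempts serve at most $2$ users in expectation. At most one user is tried more than $N^2/2$ times, so the total expectation is at most $3$. The Good slots are distinct with probability at least $1/2$, and conditioning on this event at most doubles the expectation.

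**The spread of an update:** The next lemma bounds the progress of any policy across a chosen set of hops.

**Lemma 4.** *Let $I=\{l_1<\dots<l_k\}$ and $d_H=N$. Suppose that:*

- *$x(u,v)\le x(u)/d_l$ on every hop $l\in I$ with $l<H$;*
- *for $i<k$ and every $v\in V_{l_i}$, the nodes of $V_{l_{i+1}-1}$ reachable from $v$ over enabled links have total flow at most $\kappa_i$.*

*Fix a deterministic policy and a window of $L$ rounds. Let $a_i(t)$ be the probability that, in round $t$ of the window, $v_{l_i-1}$ is informed when hop $l_i$ begins. Then*
$$a_{i+1}(t)\le\frac1{d_{l_i}}\Big(a_i(t)+\kappa_i\sum_{t'<t}a_i(t')\Big), \tag{5}$$
*and the probability $P$ that all users are informed at the end of the window satisfies*
$$P\le\frac6{d_{l_k}}\sum_{t=1}^La_k(t). \tag{6}$$

**Proof:** Consider slot $l=l_i<H$ of round $t$. The policy's action and the set of informed nodes are determined by the earlier rounds and by $v_0,\dots,v_{l-1}$. Given these, $v_l$ equals any particular node with probability at most $1/d_l$. So a packet from the window crosses hop $l$ in round $t$ with probability at most $a_i(t)/d_l$.

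If $v_{l_{i+1}-1}$ is informed in round $t$, then either such a crossing occurred in round $t$, or this node is reachable over enabled links from the receiver of an earlier crossing. Each earlier crossing accounts for nodes of total flow at most $\kappa_i$. The current route is independent of the earlier rounds. This proves (5).

If $l_k<H$, informing the users requires at least one crossing of hop $l_k$, which gives (6). If $l_k=H$, it requires $N$ deliveries by informed BSs. Their expected number is at most $6\sum_ta_k(t)$, and Markov's inequality gives (6). ∎

**Proof of Theorem 2(a):** Take the uniform flow, with no disabled links. For $I=\{H\}$, (6) gives $P\le6L/N$. Lemma 3 with $X=N/12$ yields $\eta^{\mathcal A}\ge N/96$. This settles $H=1$, where $R=2N$.

For $H\ge2$, take $I=\{1,\dots,H\}$, with $d_l=M$ for $l<H$ and $\kappa_i=1/M$. Put $\lambda=25y/M^2$. Since $\sum_{t'<t}e^{\lambda t'}\le e^{\lambda t}/\lambda$, induction on $i$ in (5) gives
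$$a_i(t)\le\rho^{\,i-1}e^{\lambda t},\qquad\rho=\frac1M+\frac1{25y}.$$
As $N\ge M\ge2$ and $H\ge2$, we have $y/M\le M^{1/H-1}\le2^{-1/2}$. Hence $\rho\le3/(4y)$.

Let $X=HM^2/(250y)$ and $L=\lfloor X\rfloor$, so that $\lambda L\le H/10$. Using $y^H=M^2/N$ in (6),
$$P\le\frac{6X}N\Big(\frac3{4y}\Big)^{H-1}e^{H/10}=\frac{8H}{250}\Big(\frac34e^{1/10}\Big)^H<\frac12.$$
The last step uses $\frac34e^{1/10}<0.83$ and $H(0.83)^H<2$. Lemma 3 gives $\eta^{\mathcal A}\ge HM^2/(2000y)$. Adding the two bounds, $R\le2096\,\eta^{\mathcal A}$. ∎

**Proof of Theorem 2(b):** Take a feasible profile with $\psi(b,d)=\Psi$, a distribution $\mu$ satisfying (1), and a set $I$ attaining the maximum in (2) at $\theta=\Psi$. Under $\mu$, a packet might spread widely inside a gap. We reroute the flow within the gaps so that Lemma 4 holds with
$$\kappa_i=\Gamma/b_{\gamma_i},\qquad\Gamma=(4H+2)^H. \tag{7}$$

**Rerouting.** Fix a gap $\gamma$ and let $B=b_\gamma$. If $\gamma$ is a single tier, (7) follows from (1). Otherwise, consider the nonnegative flows on the links between the tiers of $\gamma$ with two properties. They have the same node totals as $\mu$ on the first and last tiers of $\gamma$. At every intermediate node, they are conserved and have value at most $1/B$.

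These flows form a nonempty polytope. Let $x$ be a vertex of it. Do this in every gap, and keep $x=\mu$ on all other links. Then $x$ is a unit flow, and the first hypothesis of Lemma 4 is inherited from (1).

Call an intermediate node *full* if $x(v)=1/B$. Split each full node into two copies, one with its incoming links and one with its outgoing links. By the usual cycle argument, the positive-flow links of the gap now form an undirected forest. Indeed, a small amount of flow could be pushed around any cycle in either direction without leaving the polytope, which is impossible at a vertex.

Root each tree, so that every link joins a child to its parent. Disable a link if its flow is less than $1/(4H)$ times the flow through its child. Each node has at most two copies, and each tier carries unit flow. The disabled links of $\gamma$ therefore carry at most $2|\gamma|/(4H)$. Since the gaps are disjoint, the total disabled flow is at most $1/2$.

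**Bounding the reachable set.** Call a link *rising* if it is directed from child to parent, and *falling* otherwise. Every node has at most one outgoing rising link. Start from one node in the first tier of $\gamma$ and follow enabled links. Let $f_j$ be the total flow through the nodes reached in tier $j$. Let $U_j$ be the number of these nodes that have an outgoing rising link.

A node entered by an enabled falling link carries at most $4H$ times the flow of that link. Every node in the gap carries at most $1/B$. Hence
$$f_{j+1}\le4Hf_j+U_j/B.$$
If a node is not full and has an outgoing rising link, that link leads to its parent, so all its incoming links are rising. Also, at most $Bf_{j+1}$ reached nodes of tier $j+1$ are full. Hence
$$U_{j+1}\le U_j+Bf_{j+1}.$$
So $\max(U_j,Bf_j)$ starts at no more than $1$ and grows by a factor of at most $4H+2$ per tier. This proves (7).

**Combining the bounds.** Sum (5) over $t$, and use $a_1(t)\le1$ and (6). For $L\le\Psi$,
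$$P\le\frac{6L\prod_\gamma(1+\Gamma L/b_\gamma)}{\prod_{l\in I}d_l}\le\frac{6L(1+\Gamma)^H}{F(\Psi)}=\frac{6L(1+\Gamma)^H}{\Psi}.$$
Here we used $1+\Gamma L/b_\gamma\le(1+\Gamma)/\min(1,b_\gamma/\Psi)$. Lemma 3 with $X=\Psi/(12(1+\Gamma)^H)$ completes the proof. ∎

**Proof of Theorem 2(c):** Use rounds of $H-1+N$ slots, and fix a donor. In the first slot of a round, make Good one link from this donor that the policy does not use. This defines an input, because the policy is deterministic and $M\ge2$. Extend the link to a route whose links are Good in the following slots. Then move all users to the BS at its end, and make their links Good for $N$ slots. All other links are Bad.

The offline ages never exceed $2(H-1+N)$. Under the online policy, no update ever crosses the first hop, so $C(t)=t+1$. The ratio of the costs diverges with $T$. ∎

**The role of mobility:** Consider the mesh with $H=2$ and $M=N$. If the users never move, all journeys to a user pass through one BS. Lemma 2 with $n_1=1$, $p_1=1/N$ and $p_2=1/(2N)$ gives $S\le11N$ for $\ell\ge N$. So RP is $O(N\ln N)$-competitive on such inputs. With mobile users, Theorem 2(a) shows that every policy has ratio $\Omega(N^{3/2})$. Mobility leaves the $2N$ guarantee of [1] intact, but one wireless backhaul hop is enough to make it cost a polynomial factor.

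## References

[1] R. Bhattacharjee and A. Sinha. Competitive algorithms for minimizing the maximum age-of-information. *SIGMETRICS Perform. Eval. Rev.*, 48(2):6–8, 2020.

[2] S. Banerjee, R. Bhattacharjee, and A. Sinha. Fundamental limits of age-of-information in stationary and non-stationary environments. In *IEEE ISIT*, pages 1741–1746, 2020.

[3] A. Sinha and R. Bhattacharjee. Optimizing the age-of-information for mobile users in adversarial and stochastic environments. arXiv:2011.05563, 2020.

[4] A. Mandal, R. Bhattacharjee, and A. Sinha. Optimizing age-of-information in adversarial environments with channel state information. arXiv:2109.12353, 2021.

[5] V. Tripathi, R. Talak, and E. Modiano. Information freshness in multi-hop wireless networks. arXiv:2111.09217, 2021.

[6] A. M. Bedewy, Y. Sun, and N. B. Shroff. The age of information in multihop networks. arXiv:1712.10061, 2017.

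[7] S. Zhu, S. Lin, Z. Wang, Q. Ren, X. Deng, and B. Ai. Resilient and freshness-aware scheduling for industrial multi-hop IAB networks: A packet duplication approach. arXiv:2602.13311, 2026.

[8] T. J. Maranzatto and M. Michelen. Age of gossip from connective properties via first passage percolation. arXiv:2409.12710, 2024.

[9] A. Clementi, P. Crescenzi, C. Doerr, P. Fraigniaud, M. Isopi, A. Panconesi, F. Pasquale, and R. Silvestri. Rumor spreading in random evolving graphs. arXiv:1302.3828, 2013.

[10] J. Augustine, C. Avin, M. Liaee, G. Pandurangan, and R. Rajaraman. Information spreading in dynamic networks under oblivious adversaries. arXiv:1607.05645, 2016.

[11] S. Janson, T. Łuczak, and A. Ruciński. *Random Graphs*. Wiley, 2000.

[12] P. Diaconis and R. Graham. The analysis of sequential experiments with feedback to subjects. *Ann. Statist.*, 9(1):3–23, 1981.
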